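# What Rounding Reveals in Secure Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure average consensus masks every message, so that an agent sees only weighted sums of its neighbors' states. Masking requires the states to be rounded at every iteration, and we show that this rounding is itself a source of leakage. Let the states be transmitted with $B$ digits. On a complete graph with $m$ honest agents, the sum of their inputs accounts for $B$ digits, but the other agents learn asymptotically $H_mB$ digits, where $H_m$ is the entropy in bits of the binomial law $\mathrm{Bin}(m,1/2)$. On a network with $m$ peripheral agents and at most $\log(m/2)$ hubs, the hubs learn all but $o(B)$ digits of the entire input vector, whereas exact arithmetic would show them only the sum. The logarithmic threshold is asymptotically sharp. Both results follow from an analysis of interchangeable agents in an arbitrary graph, based on an entropy estimate for random expansions in a rational base.

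## I. Introduction

Average consensus lets a network combine local statistics without a server. When these statistics are confidential, each update can be implemented by secure aggregation. Jang, Teranishi, Suh, and Tanaka [1] use this design, with the masks of [2], for distributed Gaussian process regression (GPR). Since masks are integers, they round the transmitted states to a grid of width $L$, and they regard a finer grid as costing communication but not privacy.

Masks cannot hide an agent's own trajectory. What a *linear* trajectory reveals is decided by observability, and on some networks it reveals nothing unwanted. For instance, with the weights of [1], an agent adjacent to all others follows a linear trajectory determined by its own input and the average.

We ask whether information hidden from the linear trajectory stays hidden from the rounded one. The two trajectories are within $O(L)$ of each other, yet we find that the additional leakage diverges as $L\to0$. Our contributions are as follows.

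- In any graph, we bound from both sides the leakage about a set of interchangeable agents. The bounds compare the entropy of a carry digit with the contraction rate of the dynamics (Theorem 1).
- For complete graphs, we determine the leakage exactly to first order (Theorem 2).
- For hub networks, we find a sharp threshold for the disclosure of almost all digits of all inputs, and we give a list reconstruction algorithm (Theorem 3, Corollary 1).
- We deduce that on every connected graph with at least three agents, some agent in the GPR protocol of [1] learns more than its final prediction implies (Corollary 2).

### A. Related work

The convergence of the quantized dynamics considered here was studied in [3], [4]. The connection between privacy and linear observability appears in [5]. The closest attacks are those of El Mrini, Cyffers, and Bellet [6] on gossip averaging and of Dekker, Erkin, and Conti [7] on repeated secure sums. Both solve linear systems, so neither recovers an unobservable component. Our theorems concern precisely such components.

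Delchamps [8] showed that a quantized output record can locate a state much more finely than the quantizer does. Feigenbaum *et al.* [9] observed that a securely computed approximation may reveal more than the exact value. Randomized quantization has instead been used to provide privacy [10]. We are not aware of an earlier quantification of what deterministic rounding reveals about the unobservable modes of consensus.

The digits used below are those of rational base numeration [11], and Lemma 1 adapts the parity vector argument of Terras [12]. Lemma 3 follows Hochman's entropy growth strategy for self-similar measures [13], [14]. We need a version for residues modulo powers of a composite integer and for non-identically distributed digits, which we prove in full.

### B. Notations

Logarithms are natural. Shannon entropy and mutual information are denoted by $H$ and $I$, and $x_+:=\max\{x,0\}$. The subvector of $z$ indexed by $\mathcal A$ is $z_{\mathcal A}$. We set $B:=\log(1/L)$. Unless stated otherwise, asymptotics refer to $L\to0$ with the graph and the input distribution fixed.

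## II. Preliminaries and Problem Formulation

### A. Secure consensus with quantized communication

Consider a connected undirected graph on $\mathcal V=\{1,\dots,M\}$ with neighbor sets $\mathcal N_i$. The weight matrix $W$ of [1] has entries
$$W_{ij}=\frac1{2(1+\max\{|\mathcal N_i|,|\mathcal N_j|\})}$$
on edges, zeros at other off-diagonal positions, and unit row sums. It is symmetric, its eigenvalues lie in $(0,1]$, and the eigenvalue $1$ is simple.

For a sufficiently large modulus, the states of the secure protocol satisfy [1, Theorem 1]
$$z(t+1)=z(t)-L(I-W)Q(z(t)),\qquad Q(z):=\lfloor z/L+1/2\rfloor,\tag{1}$$
for $0\le t<T$. Components of vector states evolve separately, so we take $z(t)\in\mathbb R^M$.

**Assumption 1.** The input $z(0)$ has a bounded, compactly supported density that does not depend on $L$.

This assumption is in force throughout. It does not require independent inputs.

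### B. Problem formulation

A semi-honest coalition $\mathcal C$ knows $Y_{\mathcal C}:=(z_{\mathcal C}(t))_{t=0}^T$, however well the messages are masked. For a set of targets $\mathcal T$ disjoint from $\mathcal C$, put $\mathcal O:=\mathcal V\setminus\mathcal T$ and define the *leakage*
$$\mathcal I:=I\big(z_{\mathcal T}(0);Y_{\mathcal C}\mid z_{\mathcal O}(0)\big)=H\big(Y_{\mathcal C}\mid z_{\mathcal O}(0)\big).$$
The ratio $\mathcal I/B$ counts how many inputs' worth of digits are disclosed. When $\mathcal C=\mathcal O$, the conditioning is only on the coalition's own inputs.

**Definition 1.** A set $\mathcal T$ of $m\ge2$ agents is a *twin set* if every permutation of $\mathcal T$, extended by the identity, is a graph automorphism.

Let $\Gamma$ be the lattice of integer vectors supported on $\mathcal T$ with zero sum. For a twin set,
$$Wv=\mu v\quad(v\in\Gamma),\qquad \mu:=W_{jj}-W_{jj'}=a/b\in[1/2,1),$$
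where $j\ne j'$ are twins and $a,b$ are coprime positive integers. The twins need about
$$T_0:=\lfloor B/\log(1/\mu)\rfloor$$
iterations to agree within $O(L)$.

Suppose the inputs were rounded once and the linear recursion were then run exactly. The agents in $\mathcal O$ would learn about $\mathcal T$ only through $\sum_{j\in\mathcal T}Q(z_j(0))$, giving $\mathcal I\le B+O(1)$. Our problem is to determine how far (1) exceeds this baseline.

**Example 1.** On the triangle with $L=1$, compare the inputs $(0,2,2)$ and $(0,1,3)$. After one step the states are $(\frac23,\frac53,\frac53)$ and $(\frac23,\frac76,\frac{13}6)$. Their rounded entries sum to $5$ and $4$, respectively. Agent 1 therefore moves to $1$ in the first case and to $5/6$ in the second, although its input and the average are the same.

## III. Leakage Caused by Rounding

### A. Twin sets in arbitrary graphs

Each iteration shifts the differences between twins by one place in base $b/a$, and the rounding error of a twin contains its current digit. A neighbor that compares the sum of the rounded states with the sum of the states therefore reads the carry produced by adding these digits.

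To measure this information, let $U$ be a sum of $m$ independent uniform variables on $\{0,\dots,b-1\}$. Let $c_\rho$ be the entropy of $U$ conditioned on $U\equiv\rho\pmod b$, and set $c_-:=\min_\rho c_\rho$ and $c_+:=\max_\rho c_\rho$.

**Theorem 1.** Let $\mathcal T$ be a twin set, let $\mathcal C\subseteq\mathcal O$ contain a neighbor of $\mathcal T$, and let $T\ge T_0$. Then
$$\min\Big\{m,\,1+\frac{c_-}{\log(1/\mu)}\Big\}-o(1)\le\frac{\mathcal I}{B}\le\min\Big\{m,\,1+\frac{c_+}{\log(1/\mu)}\Big\}+o(1).\tag{2}$$
Moreover, for $m\ge3$,
$$0<\frac12\log\frac{\pi m(1-b^{-2})}6\le c_-\le c_+\le\frac12\log\frac{\pi e(m+1)}6.\tag{3}$$

*Proof.* See Appendix C. ∎

Thus three twins in any graph already leak strictly more than the baseline. Each iteration erases $(m-1)\log(1/\mu)$ nats about the differences between twins, while a carry can convey about $\frac12\log m$ nats. Theorem 1 says that the observer collects the smaller of these amounts. In particular, slowly converging twins are the most exposed.

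### B. Complete graphs

On a complete graph, any $m\ge 2$ agents form a twin set with $\mu=1/2$.

**Theorem 2.** Let the graph be complete, let $\mathcal C$ be nonempty, and let $\mathcal T=\mathcal V\setminus\mathcal C$ have $m\ge2$ agents. If $T\ge T_0$, then
$$\lim_{L\to0}\frac{\mathcal I}{B}=H_m:=m-2^{-m}\sum_{s=0}^m\binom ms\log_2\binom ms .$$

*Proof.* See Appendix D. ∎

The limit is $3/2$ for one observer on the triangle. It is about $3.17$ for one observer on the complete graph with 20 agents, which is one of the networks tested in [1].

### C. Hub networks

A *hub network* has $r$ hubs, each adjacent to every other agent, and $m$ peripheral agents adjacent only to the hubs. Every edge has weight $1/(2M)$, where $M=m+r$. The peripheral agents form a twin set $\mathcal T$ with $\mu=1-r/(2M)$.

The case $r=1$ is the star. For $r\ge2$, every edge lies in a triangle, as [1] requires, and the collusion threshold stated there is $r-1$.

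**Theorem 3.** Consider a hub network with $m\ge3$ and $T\ge T_0$.

1. If $r\le\log(m/2)$, then the set $\mathcal O$ of all hubs satisfies
$$H\big(Q(z(0))\mid Y_{\mathcal O}\big)=o(B).$$
2. If $r\le\log(m/2)$, then each single hub $i$ satisfies $H(Y_i\mid z_i(0))\ge mB-o(B)$. With $\theta:=\log_2(1/\mu)$, it also satisfies
$$H\Big(\big(\lfloor (z_j(0)-z_{j'}(0))/L^{1-\theta}\rfloor\big)_{j,j'\in\mathcal T}\ \Big|\ Y_i\Big)=o(B).$$
3. For every $r$, the leakage to all hubs satisfies
$$\limsup_{L\to0}\frac{\mathcal I}B\le1+\frac Mr\log\frac{\pi e(m+1)}6 .$$

*Proof.* See Appendix E. ∎

By part 3, a constant fraction of the digits stays hidden when $r\ge(1+\epsilon)\log m$ and $m$ is large. Hence the threshold in part 1 is asymptotically sharp.

Part 2 involves neither collusion nor side information. With two hubs and 18 peripheral agents, $\theta<0.075$. Either hub then learns the leading 92.5% of the digits of all differences between peripheral inputs, up to an uncertainty of $o(B)$.

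Permuting the peripheral inputs does not change the hubs' trajectories, so reconstruction must allow a list of candidates.

**Corollary 1.** In the setting of Theorem 3(1), fix $\epsilon\in(0,1)$. For all small $L$, the hubs can compute a list of at most $L^{-\epsilon}$ vectors that contains $Q(z(0))$ with probability at least $1-\epsilon$, using $O(BL^{-\epsilon})$ arithmetic operations.

*Proof.* See Appendix E. ∎

For comparison, knowing only the sum leaves on the order of $L^{-(m-1)}$ candidates.

**Remark 1.** The baseline can be restored by rounding only once. If $DW$ is an integer matrix, the agents can securely iterate $x(t+1)=DWx(t)$ from $x(0)=Q(z(0))$ and output $LD^{-T}x(T)$. This lengthens each message by $O(T\log D)$ bits. Linearly observable information is still disclosed.

## IV. Consequences for Distributed GPR

Theorem 2 of [1] counts the entire trajectory as an agent's output, and our results do not conflict with it. Corollary 1 of [1] makes the stronger assertion that an agent's view can be simulated from its dataset, its weights, and its final prediction.

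**Corollary 2.** On every connected graph with $M\ge3$, some agent $i$ satisfies
$$H(Y_i\mid z_i(0))\ge\tfrac32B-o(B)$$
whenever $T\ge\log_2(1/L)$. For small $L$ and the squared-exponential kernel, this agent's view in the GPR protocol of [1] cannot be simulated from its input and final prediction.

*Proof.* On a complete graph, apply Theorem 2 and $H_m\ge H_2=3/2$. Otherwise, choose agents $i,l$ at distance two. Since $W_{il}=0<(W^2)_{il}$, the forms $z_i$, $(Wz)_i$, and $(W^2z)_i$ are linearly independent. By (5) below, $Y_i$ determines their values at $z(0)$ within $O(L)$. Hence $H(Y_i\mid z_i(0))\ge2B-O(1)$.

For GPR, fix the training inputs and the test point, and draw the labels uniformly from a box. The second state component in [1], the precision, is then deterministic. The first is initialized to a nonzero linear function of the local labels, so it satisfies Assumption 1. Given agent $i$'s dataset, its final prediction takes $O(1/L)$ values, because $z_i(T)-z_i(0)$ is a bounded integer multiple of $L/D$.

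The trajectory has larger entropy than this. There are therefore two collections of datasets that give agent $i$ the same input and prediction but different trajectories. The two distributions of its view have disjoint supports, and no simulator can match both. ∎

## V. Conclusion

Linear unobservability does not provide privacy in quantized consensus. On complete graphs, repeated rounding multiplies the disclosed information by an explicit factor, and on networks with few hubs it discloses almost everything. Our estimates are asymptotic in the precision, and we give no rate for their $o(B)$ terms. Unobservable modes that do not come from twin sets, as well as randomized quantizers, remain to be analyzed.

## References

[1] Y. Jang, K. Teranishi, J. Suh, and T. Tanaka, "Privacy-preserving fully distributed Gaussian process regression," arXiv:2512.05473.

[2] A. B. Alexandru, M. Schulze Darup, and G. J. Pappas, "Encrypted cooperative control revisited," *IEEE CDC*, 2019.

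[3] P. Frasca, R. Carli, F. Fagnani, and S. Zampieri, "Average consensus on networks with quantized communication," *Int. J. Robust Nonlinear Control*, 2009.

[4] M. El Chamie, J. Liu, and T. Başar, "Design and analysis of distributed averaging with quantized communication," *IEEE Trans. Autom. Control*, 2016.

[5] S. Pequito, S. Kar, S. Sundaram, and A. P. Aguiar, "Design of communication networks for distributed computation with privacy guarantees," *IEEE CDC*, 2014.

[6] A. El Mrini, E. Cyffers, and A. Bellet, "Privacy attacks in decentralized learning," *ICML*, 2024.

[7] F. W. Dekker, Z. Erkin, and M. Conti, "Topology-based reconstruction prevention for decentralised learning," *PoPETs*, 2025.

[8] D. F. Delchamps, "Extracting state information from a quantized output record," *Syst. Control Lett.*, 1989.

[9] J. Feigenbaum, Y. Ishai, T. Malkin, K. Nissim, M. J. Strauss, and R. N. Wright, "Secure multiparty computation of approximations," *ACM Trans. Algorithms*, 2006.

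[10] Y. Wang and T. Başar, "Quantization enabled privacy protection in decentralized stochastic optimization," *IEEE Trans. Autom. Control*, 2023.

[11] S. Akiyama, C. Frougny, and J. Sakarovitch, "Powers of rationals modulo 1 and rational base number systems," *Israel J. Math.*, 2008.

[12] R. Terras, "A stopping time problem on the positive integers," *Acta Arith.*, 1976.

[13] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, 2014.

[14] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy in $\mathbb R^d$," arXiv:1503.09043.

[15] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: boundary and entropy," *Ann. Probab.*, 1983.

[16] L. Mattner and B. Roos, "Maximal probabilities of convolution powers of discrete uniform distributions," arXiv:0706.0843.

## Appendix A: Technical Lemmas

Fix a twin set $\mathcal T$. In this appendix $\mathcal T=\mathcal V$ is allowed. Choose a positive integer $D$ such that $DW$ is an integer matrix. Then $\kappa:=D/b$ is an integer.

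Define the *integer state* $n(t):=\lfloor D(z(t)/L+1/2)\rfloor$, and write $Q(t):=Q(z(t))=\lfloor n(t)/D\rfloor$. By (1),
$$n(t+1)=n(t)-D(I-W)Q(t)=Wn(t)+(I-W)\big(n(t)-DQ(t)\big).\tag{4}$$
Since $\sum_t\|W^t(I-W)\|<\infty$, we have, uniformly in $t$ and $n(0)$,
$$n(t)=W^tn(0)+O(1).\tag{5}$$

For $j\in\mathcal T$, write
$$n_j=DQ_j+\kappa d_j+\psi_j,\qquad 0\le d_j<b,\quad0\le\psi_j<\kappa .$$
We call $d(t)=(d_j(t))_{j\in\mathcal T}$ the *column* at time $t$. Set
$$s:=\sum_{j\in\mathcal T}d_j,\qquad S:=\sum_{j\in\mathcal T}Q_j,\qquad\omega:=\Big(n_{\mathcal O},\ \sum_{j\in\mathcal T}n_j,\ \psi\Big).$$
The states with a given $\omega$ form a coset of $\kappa\Gamma$. The value of $\omega$ determines $bS+s$, and hence $\rho:=s\bmod b$.

An agent in $\mathcal O$ gives all twins the same weight, so its update depends on them only through $S$. Each twin obeys
$$n_j(t+1)=\kappa\big(aQ_j(t)+d_j(t)\big)+\psi_j(t)+u(t),\tag{6}$$
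where the integer $u(t)$ is common to all twins and is a function of $Q_{\mathcal O}(t)$ and $S(t)$. Consequently, **$\omega(t)$ and $s(t)$ determine $\omega(t+1)$.**

**Lemma 1.** Start (4) from $n+\kappa v$, where $n$ has a given value of $\omega$ and $v\in\Gamma$. The first $K$ columns depend only on $v\bmod b^K\Gamma$. Let $\mathbb P_\omega$ be their law when this residue is uniform. Under $\mathbb P_\omega$, given $d(0),\dots,d(t-1)$, the remaining columns have law $\mathbb P_{\omega(t)}$. In particular, $d(t)$ is conditionally uniform among the columns whose sum is congruent to $\rho(t)$ modulo $b$.

*Proof.* Adding $\kappa v$ to a state adds $v$ to its column modulo $b$. The column is thus unchanged exactly when $v\in b\Gamma$, and in that case the next state changes by $\kappa\mu v$. Since $\gcd(a,b)=1$, induction shows that the first $t$ columns are unchanged exactly when $v=b^tv'$ with $v'\in\Gamma$. The state at time $t$ then changes by $\kappa a^tv'$. Finally, $a^tv'$ is uniform modulo $b^{K-t}\Gamma$ whenever $v'$ is. ∎

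The next lemma transfers averages from this model to the actual trajectory. We write $d[t,k]:=(d(t),\dots,d(t+k-1))$.

**Lemma 2.** Let $F$ be a fixed real function of $k$ columns, and let $\bar F:=\sup_\omega\mathbb E_\omega F$. Uniformly over $t_0,J\ge0$ with $t_0+Jk\le T_0$,
$$\sum_{i<J}\mathbb E\,F(d[t_0+ik,k])\le J\bar F+o(B).$$

*Proof.* We first show that every function $G\ge0$ of $K$ columns satisfies
$$\mathbb E\,G(d[t,K])\le C\sup_\omega\mathbb E_\omega G\qquad\text{if }\mu^t/L\ge b^K,\tag{7}$$
where $C$ is independent of $G,K,t$, and $L$.

Each value of $n(0)$ has probability $O(L^M)$. Its support has diameter $O(1/L)$ and meets $O(L^{-(M-m+1)})$ cosets of $\Gamma$. Fix one such coset $x+\Gamma$, with $x$ in the support. For $n(0)=x+v$, (5) gives $n(t)=W^tx+\mu^tv+O(1)$. As $n(0)$ ranges over the support within this coset, it follows that:

- each value of $n(t)$ arises from $O(\mu^{-t(m-1)})$ initial states;
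- $\omega(t)$ takes $O(1)$ values;
- $n(t)$ lies in a ball of radius $O(\mu^t/L)$, which contains $O((\mu^t/(Lb^K))^{m-1})$ points of any coset of $\kappa b^K\Gamma$.

Each value of $\omega$ comprises $b^{K(m-1)}$ cosets of $\kappa b^K\Gamma$. Hence the sum of $G(d[t,K])$ over these initial states is $O(L^{-(m-1)})\sup_\omega\mathbb E_\omega G$. Multiplying by $O(L^M)\cdot O(L^{-(M-m+1)})$ proves (7).

Now take $K=\nu k$ and $G:=(\sum_{i<\nu}F(d[ik,k])-\nu\bar F)_+$. Under $\mathbb P_\omega$, each summand has conditional mean at most $\bar F$ given the earlier columns, by Lemma 1. Orthogonality of martingale differences gives $\mathbb E_\omega G\le2\|F\|_\infty\sqrt\nu$.

Split the $J$ blocks into groups of $\nu$. Apart from $O_{\nu,k}(1)$ final blocks, (7) applies to every group. The sum in the lemma is therefore at most $J\bar F+O(B/\sqrt\nu)+O_{\nu,k}(1)$. Let $L\to0$ and then $\nu\to\infty$. ∎

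The last lemma is independent of the dynamics. Residues modulo powers of $a$ are taken in the ring $\mathbb Z[1/b]$.

**Lemma 3.** Fix coprime integers $1\le a<b$, an integer $m\ge2$, and a nonempty set $\Xi$ of integers that are pairwise incongruent modulo $b$. Let $\xi_0,\dots,\xi_{k-1}$ be independent random vectors in $\Xi^m$, each with a permutation-invariant law and a deterministic coordinate sum. Then, with $\mu=a/b$,
$$H\Big(\sum_{t<k}\mu^t\xi_t\bmod a^k\Big)\ge\sum_{t<k}\min\{H(\xi_t),(m-1)\log a\}-o(k)$$
as $k\to\infty$, uniformly over the laws of the $\xi_t$.

## Appendix B: Proof of Lemma 3

Keeping $\mu$ fixed, we prove the inequality with $a$ replaced by any divisor $A$ of $a$ such that $\gcd(A,a/A)=1$. We use induction on the number of primes dividing $A$. The case $A=1$ is trivial.

Write $[x]_j:=x\bmod A^j$. Multiplication by $\mu^j$ maps the residues modulo $A^r$ bijectively onto the multiples of $A^j$ modulo $A^{j+r}$. For an integer interval $J=[j,j+r)$, define
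$$X_J:=\sum_{t\in J}\mu^{t-j}\xi_t,\qquad\tau_J:=\sum_{t\in J}\min\{H(\xi_t),(m-1)\log A\},$$
and the deficiency $\Delta(J):=\tau_J-H([X_J]_r)$. Let $\Delta_r\ge0$ be the supremum of the deficiency over all admissible sequences of length $r$. We must show that $\Delta_r=o(r)$.

*Step 1: An extremal sequence.* For a sequence of length $k+K$, put $J_1=[0,k)$, $J_2=[k,k+K)$, $Y=X_{J_1}$, and $X=X_{J_2}$. The chain rule gives
$$\Delta(J_1\cup J_2)=\Delta(J_1)+\Delta(J_2)-g,\tag{8}$$
where
$$g:=H([Y+\mu^kX]_{k+K}\mid[Y]_k)-H([X]_K)\ge0.$$
Thus $\Delta_r$ is subadditive, and $\delta:=\lim\Delta_r/r=\inf\Delta_r/r$ exists. Suppose that $\delta>0$.

The integer vector $b^{k-1}Y=\sum_{t<k}a^tb^{k-1-t}\xi_t$ determines $\xi_{k-1},\xi_{k-2},\dots$ by successive reduction modulo $b$. Its entries are $O(kb^k)$. We can therefore take $K=C_0k$, for a fixed integer $C_0$, so that $[Y]_{k+K}$ determines $\xi_0,\dots,\xi_{k-1}$.

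For each $k$, choose a sequence with $\Delta(J_1\cup J_2)\ge\delta(k+K)-1$. By (8),
$$g=o(k),\qquad\Delta(J_1)\ge\delta k-o(k),\qquad\Delta(J_2)\ge\delta K-o(k).\tag{9}$$
Moreover,
$$H([Y]_{k+K}\mid[Y]_k)=\sum_{t<k}H(\xi_t)-H([Y]_k)\ge\Delta(J_1).$$
Each increment $H([Y]_{j+1}\mid[Y]_j)$ is at most $m\log A$. Hence there is a fixed $\eta\in(0,1)$ such that, for large $k$, at least $\eta K$ levels $j\in J_2$ have increment at least $\eta$. Call these levels *active*.

*Step 2: Adding copies of $Y$.* Let $Y_1,\dots,Y_\nu$ be copies of $Y$, independent of each other and of the sequence. Set
$$Z:=\sum_iY_i+\mu^kX,\qquad\mathcal F_j:=([Y_i]_j)_{i\le\nu}.$$
Independent variables in a finite abelian group satisfy the Kaimanovich–Vershik inequality [15]
$$H(V_1+V_2+V_3)-H(V_1+V_2)\le H(V_1+V_3)-H(V_1).$$
Applying it repeatedly, conditionally on $\mathcal F_k$, and using (9), we obtain for fixed $\nu$
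$$H([Z]_{k+K}\mid\mathcal F_k)\le H([X]_K)+\nu g\le\tau_{J_2}-\delta K+o(k).\tag{10}$$

For a lower bound, partition $J_2$ into intervals $J=[j,j+r)$ and apply the chain rule. In the term for $J$, condition further on $\mathcal F_j$ and $\xi_k,\dots,\xi_{j-1}$, which determine $[Z]_j$. This yields
$$H([Z]_{k+K}\mid\mathcal F_k)\ge\sum_Je_J,\qquad e_J:=H\Big(\Big[\sum_iY_i+\mu^jX_J\Big]_{j+r}\Bigm|\mathcal F_j\Big).\tag{11}$$
Every interval satisfies $e_J\ge H([X_J]_r)\ge\tau_J-\Delta_r$.

*Step 3: Intervals starting at an active level.* We claim that there are $\beta_r\ge0$ with $\beta_r=o(r)$, and integers $\nu(r)$, both independent of $k$ and $j$, such that
$$e_J\ge\tau_J-\beta_r\qquad\text{if $j$ is active and }\nu\ge\nu(r).\tag{12}$$

Let $Y'$ be a conditionally independent copy of $Y$ given $[Y]_j$. By Fano's inequality, $[Y']_{j+1}\ne[Y]_{j+1}$ with probability at least some fixed $\eta'>0$. Consequently, there is $w\in(\mathbb Z/A^r)^m$, nonzero modulo $A$, such that $[Y'-Y]_{j+r}=\mu^jw$ with probability at least $\eta_r:=\eta'A^{-rm}$. The coordinates of $w$ sum to zero.

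If $f$ denotes the law of $[Y]_{j+r}$, it follows that
$$\sum_y\min\{f(y),f(y+\mu^jw)\}\ge\eta_r.$$
For each $y$, place half of this minimum at each of the two points $y$ and $y+\mu^jw$. The resulting measure is dominated by $f$. We can therefore realize $[Y]_{j+r}$ as
$$Y^\circ+\varepsilon\sigma\mu^jw,$$
where $\varepsilon\in\{0,1\}$, $\mathbb P(\varepsilon=1)\ge\eta_r$, and $\sigma$ is a fair bit independent of $(Y^\circ,\varepsilon)$. By permutation invariance, the same holds with any permutation $\pi w$ in place of $w$.

Assign the $m!$ permutations cyclically to the $\nu$ copies. The pairs $(Y_i^\circ,\varepsilon_i)$ determine $\mathcal F_j$, so
$$e_J\ge H\Big([X_J]_r+\sum_i\varepsilon_i\sigma_i\pi_iw\Bigm|(\varepsilon_i)_i\Big).$$
As $\nu\to\infty$, each permutation is selected unboundedly often, in probability. The conditional law of the last sum therefore tends to the uniform law on the subgroup $G_w$ generated by the permutations of $w$. There are finitely many choices of $w$. Hence, for $\nu\ge\nu(r)$,
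$$e_J\ge H([X_J]_r+V)-1,\tag{13}$$
where $V$ is independent of $X_J$ and uniform on $G_w$.

Choose a prime power $P=p^e$ exactly dividing $A$ and a coordinate, say $w_1$, that is nonzero modulo $P$. In $\mathbb Z/P^r$, the element $mw_1=\sum_i(w_1-w_i)$ has order at least $P^{r-1}/m$. So does some $w_1-w_i$, because this is a $p$-group.

Subtracting a transposition of $w$ from $w$ and permuting shows that $G_w$ contains $(w_1-w_i)v$ for every zero-sum integer vector $v$. The $p$-primary part of $G_w$ thus has at least $(P^{r-1}/m)^{m-1}$ elements. This subgroup vanishes modulo $(A/P)^r$, and translation by it preserves the law of $[X_J]_r+V$. Therefore
$$H([X_J]_r+V)\ge H\big(X_J\bmod(A/P)^r\big)+(m-1)\log(P^{r-1}/m).$$
By the induction hypothesis for $A/P$, the right side is at least $\tau_J-o(r)$. Together with (13), this proves (12).

*Step 4: Contradiction.* Fix $\epsilon>0$ and $C_\epsilon\ge0$ such that $\Delta_l\le(\delta+\epsilon)l+C_\epsilon$ for all $l$. Fix $r$ and take $\nu=\nu(r)$. Scan $J_2$ from the left, opening an interval of length $r$ at every uncovered active level where one fits.

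There are at most $K/r$ such intervals. They leave at most $K/r+1$ gaps, of total length at most $(1-\eta)K+r$. By (11) and (12),
$$H([Z]_{k+K}\mid\mathcal F_k)\ge\tau_{J_2}-(\delta+\epsilon)\big((1-\eta)K+r\big)-(C_\epsilon+\beta_r)(K/r+1).$$
Compare this with (10) and divide by $K$. Letting $k\to\infty$, then $r\to\infty$, and then $\epsilon\to0$ gives $\delta\le(1-\eta)\delta$, a contradiction. ∎

## Appendix C: Proof of Theorem 1

Given $z_{\mathcal O}(0)$, the trajectory $Y_{\mathcal C}$ is equivalent to $(n_{\mathcal O}(t))_{t\le T}$. Indeed, once $n_{\mathcal O}(t)$ is known, the increment of a neighbor of $\mathcal T$ reveals $S(t)$, which determines $n_{\mathcal O}(t+1)$. Assumption 1 gives $H(n(0)\mid z_{\mathcal O}(0))=mB+O(1)$, so
$$\mathcal I=mB-H\big(n(0)\mid Y_{\mathcal C},z_{\mathcal O}(0)\big)+O(1).\tag{14}$$

For a column $d$ with sum $s$, define
$$F_0(d):=-\log\big(b\,\mathbb P(U=s)\big).$$
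This is the negative log-probability of $s$ given its residue modulo $b$. Under $\mathbb P_\omega$, the conditional mean of $F_0(d(t))$ given the earlier columns is $c_{\rho(t)}$. The number of columns with sum $s$ is $b^{m-1}e^{-F_0(d)}$.

*Upper bound.* The outside trajectory is determined by $\omega(0)$, the sums $s(t)$ for $t<T_0$, and $n(T_0)$. The first has entropy at most $B+O(1)$ given $z_{\mathcal O}(0)$. By (5), the last takes $O(1)$ values given $\omega(0)$. Since $\omega(0)$ and the earlier sums determine $\rho(t)$, Gibbs' inequality bounds the conditional entropy of $s(t)$ by $\mathbb EF_0(d(t))$. Thus
$$\mathcal I\le B+\sum_{t<T_0}\mathbb EF_0(d(t))+O(1).\tag{15}$$
Lemma 2 bounds the sum by $c_+T_0+o(B)$. Together with (14), this gives the upper bound in (2).

*Counting predecessors.* Assign to an array of $k$ columns the residue
$$\chi:=\sum_{i<k}\mu^i\,d(k-1-i)\bmod a^k .$$
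Let $\Lambda$ be the number of arrays with the same column sums and the same $\chi$. We claim that at most $\Lambda(d[t,k])$ states at time $t$ are compatible with $n(t+k)$ and the outside trajectory on $[t,t+k]$.

Take two compatible trajectories. The outside trajectory determines $S$ and $u$ throughout the block. Working backward from $n(t+k)$, conservation of the total sum and (6) show that the two trajectories have the same $\omega$ at every time. Hence they have the same column sums.

Write their difference as $\kappa v(\cdot)$ with $v(\cdot)\in\Gamma$, and the difference of their columns as $\tilde d(\cdot)$. By (6), $v(t'+1)=\mu v(t')+(1-\mu)\tilde d(t')$, so
$$0=v(t+k)=\mu^kv(t)+(1-\mu)\sum_{i<k}\mu^i\,\tilde d(t+k-1-i).$$
Since $1-\mu$ is a unit modulo $a$, the two arrays have the same $\chi$. If the arrays coincide, then $v(t)=0$. This proves the claim.

Let $0\le t_0<T_0$, and let $t_1=t_0+Jk$ be the last time of this form below $T_0$. By (5), the twins' states at $t_1$ differ by $O_k(1)$. Hence $n_{\mathcal O}(t_1)$ and $S(t_1)$ leave $O_k(1)$ possibilities for $n(t_1)$. The chain rule, applied backward in time, gives
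$$H\big(n(t_0)\mid(n_{\mathcal O}(t))_{t=t_0}^{T_0}\big)\le\sum_{i<J}\mathbb E\log\Lambda(d[t_0+ik,k])+O_k(1).\tag{16}$$

*Bounding $\Lambda$.* Work under $\mathbb P_\omega$ and condition on all $k$ column sums. These determine every $\rho(t)$. By Lemma 1, the columns are then independent and uniform subject to their sums. In particular, the conditional mean of $\log\Lambda$ equals the entropy of the array minus the entropy of $\chi$.

Let $\ell$ divide $k$, and group the columns into windows:
$$\xi_i:=\sum_{t<\ell}a^tb^{\ell-1-t}\,d(k-1-i\ell-t).$$
Then $b^{\ell-1}\chi=\sum_i\mu^{\ell i}\xi_i\bmod a^k$. Distinct strings of $\ell$ digits give incongruent entries of $\xi_i$ modulo $b^\ell$. Lemma 3 therefore applies with $(a^\ell,b^\ell)$ in place of $(a,b)$. For fixed $\ell$, it yields
$$\mathbb E_\omega[\log\Lambda\mid\text{sums}]\le\sum_{\text{windows}}\Big(\ell(m-1)\log\frac1\mu-\sum_{t\in\text{window}}F_0(d(t))\Big)_++o(k),$$
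uniformly in the sums and in $\omega$.

Now remove the conditioning. In each window, the sum of the $F_0(d(t))$ is at least $\ell c_-$ plus a martingale whose mean absolute value is $O(\sqrt\ell)$. Put
$$\gamma:=\big((m-1)\log(1/\mu)-c_-\big)_+.$$
Choosing first $\ell$ and then $k$ large, we find for every $\epsilon>0$ a block length $k$ such that
$$\sup_\omega\mathbb E_\omega\log\Lambda\le(\gamma+\epsilon)k.\tag{17}$$
Lemma 2 and (16) now give, uniformly in $t_0$,
$$H\big(n(t_0)\mid(n_{\mathcal O}(t))_{t=t_0}^{T_0}\big)\le\gamma(T_0-t_0)+o(B).\tag{18}$$
Taking $t_0=0$ and substituting into (14) proves the lower bound in (2).

*Proof of (3).* For $m\ge3$, Mattner and Roos [16] proved that
$$\max_s\mathbb P(U=s)<\sqrt{\frac6{\pi(b^2-1)m}}.$$
Each residue of $U$ has probability $1/b$, which gives the lower bound on $c_-$.

Given the residue, the $m\ge3$ digits remain uniform and pairwise independent. The integer $(U-\rho)/b$ therefore has variance at most $m/12$. An integer variable with variance $v$ has entropy at most $\frac12\log(2\pi e(v+1/12))$, as follows by adding an independent uniform variable on $[0,1]$ and comparing with a Gaussian. This gives the upper bound on $c_+$. ∎

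## Appendix D: Proof of Theorem 2

Here $a=1$ and $b=2$. With $k=1$, we have $\log\Lambda=(m-1)\log2-F_0$. Since $T_0\log2=B+O(1)$, relations (14)–(16) give
$$\mathcal I=B+\sum_{t<T_0}\mathbb EF_0(d(t))+O(1).$$

Choose $i\in\mathcal C$. The set $\mathcal T\cup\{i\}$ is also a twin set with $\mu=1/2$, and it assigns the same digits to the agents of $\mathcal T$. In its model from Lemma 1, a column consists of $m+1$ bits that are uniform subject to a parity constraint. The $m$ bits of $\mathcal T$ are therefore independent and fair.

Under every model law for this larger set, $F_0$ thus has mean $(H_m-1)\log2$. Applying Lemma 2 to this set with $F=\pm F_0$ shows that the sum above equals $(H_m-1)B+o(B)$. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

*Theorem 3.* Suppose that $r\le\log(m/2)$. Then $b\ge2M/r\ge5$, so $\pi(1-b^{-2})/6>1/2$. By (3),
$$c_->\frac12\log\frac m2\ge\frac r2>\frac{(m-1)r}{2M-r}\ge(m-1)\log\frac1\mu .$$
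Hence $\gamma=0$, and (18) with $t_0=0$ proves part 1.

The first assertion of part 2 follows from Theorem 1, since $H(Y_i\mid z_i(0))\ge H(Y_i\mid z_{\mathcal O}(0))$. For the second, note that every hub $l$ obeys
$$n_l(t+1)=n_l(t)-\frac D2Q_l(t)+\frac D{2M}\sum_{j\in\mathcal V}Q_j(t).$$
Thus $Y_i$ reveals the last sum at every step.

Put $t_0:=\lceil B/\log2\rceil$, which is below $T_0$ for small $L$. Differences between hubs have eigenvalue $1/2$, so (5) gives $n_l(t_0)=n_i(t_0)+O(1)$. Given $Y_i$, there are therefore $O(1)$ possible hub trajectories from $t_0$ onward. By (18), $H(n(t_0)\mid Y_i)=o(B)$.

By (5) again, $n(t_0)$ determines each difference $z_j(0)-z_{j'}(0)$, for $j,j'\in\mathcal T$, within $O(L\mu^{-t_0})=O(L^{1-\theta})$. This proves part 2. Part 3 follows from (2), (3), and $\log(1/\mu)\ge r/(2M)$. ∎

*Corollary 1.* By (17), choose $k$ such that
$$\sup_\omega\mathbb E_\omega\log\Lambda\le\tfrac12\epsilon^2k\log(1/\mu).$$
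Let $t_1$ be the largest multiple of $k$ below $T_0$. The hubs proceed as follows.

1. List the $O_k(1)$ candidates for $n(t_1)$ used in (16), with equal weights summing to one.
2. Replace each listed state by its $k$-step predecessors that reproduce the hub trajectories, dividing its weight equally among them.
3. Delete the states of weight less than $L^\epsilon$. If time zero has not been reached, return to step 2.
4. Output $\lfloor n/D\rfloor$ for each remaining state $n$.

The total weight never exceeds one, so at most $L^{-\epsilon}$ states survive each round. By (5), the predecessors of $n$ lie within $O_k(1)$ of $W^{-k}n$, and they can be enumerated in $O_k(1)$ operations. The total cost is $O(BL^{-\epsilon})$.

Without deletions, the true state would have final weight at least a positive constant times $\prod_i\Lambda(d[ik,k])^{-1}$. By Lemma 2, the negative logarithm of this weight has mean at most $\epsilon^2B/2+o(B)$. By Markov's inequality, the true state is deleted with probability at most $\epsilon/2+o(1)$. ∎
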